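\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathsf{I}}
\newcommand{\two}{\mathsf{Y}}

\title{Substochastic Monte Carlo Can Outperform\\ Every Annealing Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jarret and Lackey showed that Substochastic Monte Carlo (SSMC) can find the deepest node of a tree exponentially faster than ``Go-with-the-Winners'' (GWW), and exponentially faster than quantum annealing run with one particular schedule. They asked whether the second separation reflects a fundamental limit of quantum annealing on search trees. We show that it does.

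For every large $D$ there is a single binary tree of depth $D$ on which (1) SSMC with any number $N\ge D^{20}$ of walkers succeeds with probability $1-o(1)$, (2) GWW with $N$ walkers succeeds with probability at most $N2^{-D/2}$, and (3) \emph{every} annealing schedule of duration at most $2^{cD/\log D}$ succeeds with probability at most $2^{-cD/\log D}$. The schedule may be diabatic, nonstoquastic, assisted by $cD/\log D$ ancilla qubits, and designed with full knowledge of the tree. The same bound holds for simulated annealing. The proof combines a mechanism by which one part of a population steers another with the recently proved Aaronson--Ambainis conjecture.
\end{abstract}

\section{Introduction}

In 1994, Aldous and Vazirani used the search for a deepest leaf of a tree to explain why interacting walkers can do better than independent ones, and analyzed ``Go-with-the-Winners'' (GWW) algorithms for this problem \cite{AV94}. Substochastic Monte Carlo (SSMC) is a later population algorithm, designed as a classical competitor to quantum annealing (QA) \cite{JJL16}. Jarret and Lackey compared all three on comb-shaped trees of depth $D$ \cite[Theorems 5--7 and 10]{JL17}. There, SSMC with $N$ walkers succeeds with probability at least $1/D-1/N$, while GWW and QA can have exponentially small success probability.

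Their bound on QA concerns one schedule, which switches on the layers of the tree one after another. They left open whether another schedule could remove the speedup, or whether QA is fundamentally limited on such search spaces. The combs cannot give such a limit, since a different schedule solves them in polynomial time (Proposition~\ref{prop:comb}).

To our knowledge the question has remained open. Other separations between SSMC and QA go in the opposite direction \cite{JJL16,BDJM18}. Small spectral gaps on classically easy problems \cite{vDMV01} obstruct adiabatic evolution along a given path. Exponential lower bounds that allow general schedules are known for unstructured or scrambled objectives, which are also classically hard, and for rank-one drivers, which ignore the geometry of the search space \cite{FG98,FGGN08}. The schedule-independent speed limit of \cite{GBBL23} gives only a bound of order $D$ in our setting.

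In this paper we prove that the limit is real. Our main result, Theorem~\ref{thm:main}, gives one binary tree on which (1) SSMC succeeds with probability tending to one for every population above a fixed polynomial, (2) GWW needs exponentially many walkers, and (3) QA and simulated annealing need time $2^{\Omega(D/\log D)}$ \emph{under every schedule}, including schedules tailored to that tree. The price of covering all schedules is the factor $\log D$ in the exponent and a larger polynomial population.

The construction rests on the fact that SSMC walkers in different branches compete for a fixed population. We let one branch, the \emph{key}, spell out a password in its pattern of growth. Its sibling, the \emph{lock}, contains a route for every possible password. Competition with the key extinguishes the walkers on wrong routes before they can take over. (That a small population can profit from missing a branch was observed for GWW by Saha \cite{Saha}.) An annealer evolves linearly and enters the lock through a single edge, and this prevents it from using the key. To stop a schedule from having the password built in, we use many locks with random passwords. SSMC settles on one of them. An annealer cannot seek out the locks whose passwords it knows, which we deduce from Turturean's proof \cite{Tur26} of the Aaronson--Ambainis conjecture \cite{AA14}. This is the only nonelementary result that we use.

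Section~\ref{sec:ssmc} recalls SSMC and proves two estimates on its population. Section~\ref{sec:schedules} defines schedules and states the main theorem. Section~\ref{sec:tree} builds the tree and analyzes SSMC and GWW on it, and Section~\ref{sec:lower} proves the lower bound for annealing. Section~\ref{sec:beyond} discusses the scope of the result.

\section{Substochastic Monte Carlo}\label{sec:ssmc}

All trees are rooted and \emph{binary}, meaning that each node has at most two children. We write $x^-$ for the parent of $x$. Every algorithm starts at the root, and \emph{succeeds} if it ends at a node of maximal depth. We use the form of SSMC for which Jarret and Lackey prove their separations \cite[Sections 4 and 5]{JL17}.

\begin{alg}[SSMC]\label{alg:ssmc}
At stage $j$ all $N$ walkers are at depth $j$. Let $d_*$ be the largest number of children of an occupied node, and stop if $d_*=0$. Otherwise each walker independently moves to each child of its node with probability $1/d_*$, and dies with the remaining probability. Each dead walker then independently jumps to the new position of a uniformly chosen survivor.
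\end{alg}

A walker at a node with $d_*$ children never dies, so there is always a survivor. In GWW, by contrast, every walker that is not at a leaf moves to a uniformly random child. Only walkers at leaves are relocated, and the algorithm stops when all walkers are at leaves. The two versions of GWW in \cite{JL17} differ in the relocation rule, and our bound covers both.

Let $\eta_j(A)$ be the number of SSMC walkers in a set $A$ at stage $j$. Define weights by
\[
w_0=\frac1N,\qquad w_{j+1}=w_j\,\frac{d_*\sigma}{N},
\]
where $\sigma$ is the number of survivors in the step from $j$ to $j+1$. A \emph{lineage} is a sequence of sets $A_0=\{\text{root}\},A_1,A_2,\dots$ in which $A_{j+1}$ is obtained by taking the same positive number of children from every node of $A_j$.

Part (a) of the next lemma is the usual unbiasedness of particle approximations \cite{DM04}. Part (b) is in the spirit of the bounds of Golowich et al.\ \cite{GCR26} for sequential Monte Carlo. We need a version that ignores parts of the tree which are never visited.

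\begin{lemma}\label{lem:track}
Run SSMC on a tree with no leaf of depth less than $J$.
\begin{enumerate}
\item[(a)] For every set $A$ of nodes of depth $j\le J$, we have $\E[w_j\eta_j(A)]=|A|$.
\item[(b)] Let $F'$ be a subtree that contains the root and has $Z_j$ nodes of depth $j$. Let $\zeta\le\infty$ be the first stage at which some walker is outside $F'$. For a lineage $A_0,\dots,A_J$, put $X_j=w_j\eta_j(A_j)/|A_j|$. Then
\[
\Pr\Big[X_j<\tfrac12\text{ for some }j\le\min(\zeta,J)\Big]\le 2\sum_{j<J}\sqrt{\frac{3Z_j}{N|A_j|}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the history up to stage $j$, and let $A$ be a set of nodes of depth $j+1$. Put $e=\sum_{y\in A}\eta_j(\{y^-\})$. The number $S$ of survivors that step into $A$ is a sum of independent indicators, so $\Var S\le\E S=e/d_*$. Given the moves of the survivors,
\[
\eta_{j+1}(A)=S+\Bin(N-\sigma,S/\sigma).
\]
Given these moves, $w_{j+1}\eta_{j+1}(A)$ therefore has mean $w_jd_*S$ and variance at most
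\[
(w_jd_*)^2S\,\frac{\sigma(N-\sigma)}{N^2}\le\tfrac14(w_jd_*)^2S.
\]
Averaging over the moves, its mean is $w_je$ and its variance is at most $\frac54d_*w_j^2e\le3w_j^2e$. The formula for the mean gives (a) for single nodes by induction, and hence for all sets.

For $A=A_{j+1}$ we have $e=\eta_j(A_j)|A_{j+1}|/|A_j|$. Thus $X_j$ is a martingale with $X_0=1$, and the conditional variance of $X_{j+1}$ is at most $3w_jX_j/|A_j|$. When $j<\zeta$, all $N$ walkers are in $F'$, so (a) gives $\E[w_j\mathbf 1_{j<\zeta}]\le Z_j/N$. By Cauchy--Schwarz,
\[
\E\big[\mathbf 1_{j<\zeta}|X_{j+1}-X_j|\big]\le\E\sqrt{\frac{3\,\mathbf 1_{j<\zeta}w_jX_j}{|A_j|}}\le\sqrt{\frac{3Z_j}{N|A_j|}}.
\]
Summing over $j<J$ and applying Markov's inequality proves (b).
\end{proof}

The second estimate says that a growing branch quickly absorbs the whole population, much as in pull-based rumor spreading \cite{KSSV00}.

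\begin{lemma}\label{lem:takeover}
Suppose that at some stage the next $\ell$ levels below each occupied node form either a complete binary tree or a path, and that the first case occurs at least once. Then $\ell$ stages later all walkers are in the complete binary trees, except with probability at most $N^2(4/5)^\ell$.
\end{lemma}

\begin{proof}
At a given stage let $a\ge1$ walkers be in the complete trees and $b=N-a$ on the paths, and let $a',b'$ be these numbers one stage later. None of the $a$ walkers dies. Each of the others dies with probability $1/2$, and then joins one of the $a$ walkers with probability $a/\sigma\ge a/N$. So $a'-a$ stochastically dominates $X\sim\Bin(b,a/(2N))$, whose mean is $\mu=ab/(2N)\le a/2$. If $b>0$, then Cauchy--Schwarz and $\E X^2\le\mu+\mu^2$ give
\[
\E\frac{X}{a+X}\ge\frac{\mu^2}{\E[X(a+X)]}\ge\frac{\mu}{a+1+\mu}\ge\frac{b}{5N}.
\]
Hence, also when $b=0$,
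\[
\E\frac{b'}{a'}\le\E\frac{b-X}{a+X}=\frac ba-\frac Na\,\E\frac{X}{a+X}\le\frac45\cdot\frac ba.
\]
The ratio $b/a$ starts below $N$, and it is at least $1/N$ whenever $b>0$. Markov's inequality finishes the proof.
\end{proof}

\section{Annealing schedules}\label{sec:schedules}

An annealer on a tree evolves a vector indexed by the nodes. Its Hamiltonian combines the graph Laplacian $L$, or the Laplacians $L_j$ of the individual layers, with an objective $W$ that depends on depth. We allow considerably more.

Fix a constant $r\ge2$. The \emph{type} of a node $x$ is the isomorphism class of the ball of radius $r$ around $x$, with $x$ marked and every node labeled by its depth. There are $O(D)$ types among binary trees of depth at most $D$. Implied constants may depend on $r$.

\begin{definition}\label{def:schedule}
A \emph{schedule} of duration $\tau$ with $m$ internal states assigns an $m\times m$ matrix to each ordered pair of types, measurably in $t\in[0,\tau]$. On a binary tree of depth at most $D$ it defines a block matrix $K(t)$. If $x$ and $y$ are equal or adjacent, then $K_{xy}(t)$ is the matrix assigned to their types, and otherwise $K_{xy}(t)=0$.

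The schedule is \emph{quantum} if $iK(t)$ is Hermitian on every such tree, and we then set $p=2$. It is \emph{classical} if $K(t)$ is a Markov generator on every such tree, and we then set $p=1$. We write $\norm\cdot$ for the $\ell^p$ norm and its operator norm, and require $\norm{K_{xy}(t)}\le1$. The state evolves by
\[
\frac{d\psi}{dt}=K(t)\psi
\]
from a normalized state supported at the root. On a tree of depth $D$ the success probability is $\norm{\Pi\psi(\tau)}^p$, where $\Pi$ projects onto the nodes of depth $D$.
\end{definition}

The norm condition fixes the unit of time. After reparametrizing time, any evolution with
\[
H(t)=\sum_ja_j(t)L_j+W(t),
\]
where the $a_j(t)$ are real and $W(t)$ is a function of depth, is a quantum schedule of duration $\int\norm{H(t)}\,dt$. This includes the layer-by-layer schedule of \cite{JL17}, every interpolation $a(t)L+b(t)W$, and every sequence of alternating pulses. The definition also allows complex and degree-dependent edge weights, and $\log_2m$ ancilla qubits. Classical schedules include continuous-time simulated annealing with a temperature that depends arbitrarily on time and depth.

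Small trees cannot be hard for all schedules.

\begin{proposition}\label{prop:comb}
On a tree with $n$ nodes, for every node $x$ there is a time $t\le4n^3$ such that $|\langle x|e^{-iLt}|\mathrm{root}\rangle|\ge1/(2n)$.
\end{proposition}

\begin{proof}
A real unit vector orthogonal to the constants has two entries that differ by at least $n^{-1/2}$. Applying Cauchy--Schwarz along the path between them shows that every nonzero eigenvalue of $L$ is at least $n^{-2}$. The average of $e^{-iLt}$ over $[0,4n^3]$ is therefore within $2n^2/(4n^3)=1/(2n)$ of the projection onto the constants, all of whose entries are $1/n$.
\end{proof}

The combs of \cite{JL17} have $O(D^2)$ nodes, so their separation from QA does depend on the schedule. The following separation does not.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that for every sufficiently large $D$ there is a binary tree $T$ of depth $D$ with the following properties.
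\begin{enumerate}
\item For every $N\ge D^{20}$, SSMC with $N$ walkers succeeds on $T$ with probability $1-O(\frac{\log D}{D})$.
\item For every $N$, GWW with $N$ walkers succeeds on $T$ with probability at most $N2^{-D/2}$.
\item Every quantum or classical schedule whose duration and number of internal states are at most $2^{cD/\log D}$ succeeds on $T$ with probability at most $2^{-cD/\log D}$.
\end{enumerate}
\end{theorem}

The tree is chosen first, so the schedule in the third part may depend on it arbitrarily.

\section{The search tree}\label{sec:tree}

Let $k$ be a large power of two, and put $Q=k^{11}$ and $q=\log_2Q$. We describe pieces of trees by words in the letters $\one$ and $\two$, with exponents denoting repetition. To \emph{grow} a word below a node, read it from left to right and add one level for each letter. The letter $\one$ gives every current end node one child, and $\two$ gives every current end node two children. A bit $b$ will be encoded by the word $\omega_b$, where
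\[
\omega_0=\two^{q}\,\one^{2q},\qquad\omega_1=\one^{q}\,\two^{2q}.
\]

\subsection{Keys and locks}

Let $s\in\{0,1\}^k$ be a \emph{password}, and let $G=2^g$ for an integer $0\le g\le k$. The \emph{vault} $F(G,s)$ is a tree whose root has two children. Below the first we grow the word
\[
\two^g\,\one^{k-g}\;(\one\,\omega_{s_1})\cdots(\one\,\omega_{s_k})\;\one^k,
\]
and we call this subtree the \emph{key}.

The subtree of the second child is the \emph{lock}. It begins with $\one^k$ and continues with $k$ \emph{rounds}. In each round every current end node receives two children, and we grow $\omega_0$ below one and $\omega_1$ below the other. After the last round we grow a path $\one^k$, called a \emph{tail}, below every end node. Each tail is labeled by the string in $\{0,1\}^k$ that records the words leading to it.

So far all leaves of the vault have depth $J=1+2k+k(1+3q)=O(k\log k)$. Finally, we extend each tail labeled $s$ by one more node, called a \emph{prize}. The lock depends on $s$ only through its prizes.

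Here is the idea. The key grows exactly as the correct route through the lock does, and holds the population of that route near $\nu=N/G$. If $s_i=0$, the wrong branch in round $i$ falls to about $\nu/Q$ walkers before it begins to grow. If $s_i=1$, the wrong branch rises to about $\nu Q$ walkers and then falls to about $\nu/Q$. When $1\ll\nu\ll Q$, it dies out in either case.

\begin{lemma}\label{lem:vault}
If $G\ge Q$ and $\nu=N/G$ satisfies $k^6\le\nu\le4k^8$, then SSMC on $F(G,s)$ reaches a prize with probability $1-O(1/k)$.
\end{lemma}

\begin{proof}
For $j\le J$, let $A_j$ be the set of ancestors of prizes at depth $j$, and put $a_j=|A_j|$. These sets form a lineage. The root followed by the levels of the key forms a second lineage. Its size at depth $j$ lies between $a_j$ and $Ga_j$, and equals $Ga_j$ for $j>k$.

At the start of round $i$, each node of the first lineage has a \emph{wrong} child, below which $\omega_{1-s_i}$ is grown. The \emph{gates} of round $i$ are the nodes $q$ levels below these wrong children if $s_i=0$, and $3q$ levels below them if $s_i=1$. Let $j_i$ be their depth. In the first case a wrong child has one descendant at depth $j_i$ and its sibling has $Q$. In the second case these numbers are $Q$ and $Q^2$. So round $i$ always has $a_{j_i}/Q$ gates.

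Let $F'$ be the vault with all gates and their descendants removed. At depth $j\le J$ it consists of nodes of the two lineages and at most $Qa_j$ nodes in the wrong branches of the current round. Hence
\[
Z_j\le(G+1+Q)a_j\le3Ga_j.
\]
Let $\zeta$ be the first stage at which a walker leaves $F'$. Let $\mathcal E$ be the event that, for both lineages, $X_j\ge1/2$ for all $j\le\min(\zeta,J)$. Lemma~\ref{lem:track}(b) gives $\Pr[\mathcal E^c]\le12J/\sqrt\nu$.

The first walker to leave $F'$ must do so at a gate. On $\mathcal E\cap\{\zeta=j_i\}$, the bound for the key gives $w_{j_i}N\ge Ga_{j_i}/2$, that is, $w_{j_i}\ge a_{j_i}/(2\nu)$. Also some walker is at a gate of round $i$. By Lemma~\ref{lem:track}(a) and Markov's inequality,
\[
\Pr[\mathcal E\cap\{\zeta=j_i\}]\le\frac{2\nu}{a_{j_i}}\cdot\frac{a_{j_i}}{Q}=\frac{2\nu}{Q}.
\]
If $\mathcal E$ holds and $\zeta>J$, then some walker is in $A_J$, and it moves to a prize. The failure probability is thus at most $12J/\sqrt\nu+2k\nu/Q=O(1/k)$.
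\end{proof}

\subsection{Electing a password}

A single vault is not enough for Theorem~\ref{thm:main}. A schedule could be tailored to its password, and Lemma~\ref{lem:vault} needs $G$ to be matched to $N$. We solve both problems by scattering the walkers over many subtrees with random numerical tags and letting the smallest tag win. As in probabilistic counting \cite{FM85}, the extreme tag also estimates the size of the population.

A \emph{color} is a pair $(z,s)$ consisting of a tag $z\in\{1,\dots,4^k\}$ and a password $s\in\{0,1\}^k$. It is encoded by $3k$ bits. The color is \emph{free} if $z\le k2^k$. Its \emph{rank} is $\lfloor k\log_2z\rfloor\le2k^2$, which we write with $R=2\log_2k+2$ binary digits.

To each color we associate a tree of depth $10kR+J+1$, called its \emph{cell}. The cell of a free color is the complete binary tree of that depth. For any other color, read the digits of the rank starting with the most significant, and grow $\two^{10k}$ for each $0$ and $\one^{10k}$ for each $1$. Then make every end node the root of a copy of $F(G(z),s)$, where
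\[
G(z)=\text{the largest power of two not exceeding }\max\Big\{1,\frac{4^k}{k^7z}\Big\}.
\]
Since the color is not free, $G(z)\le2^k$, as required.

The tree $T$ has three parts.
\begin{enumerate}
\item It begins with a long-toothed \emph{comb}, as in \cite{JL17}. This is a path $x_0,\dots,x_{D_0+1}$ from the root, in which each $x_j$ with $j<D_0$ has a second child that starts a path ending at depth $D_0$.
\item The node $x_{D_0+1}$ is the root of a complete binary tree of depth $8k+k/4$, the \emph{crown}.
\item Each leaf of the crown is given a color and becomes the root of a cell of that color.
\end{enumerate}
The depth of $T$ is $D_0+D_1$, where $D_1=8k+k/4+10kR+J+2=\Theta(k\log k)$. Given $D$, we take $k$ to be the largest power of two with $D_1\le D/2$, and set $D_0=D-D_1$. Then
\[
k=\Theta(D/\log D),\qquad D_0\ge D/2.
\]
The nodes of depth $D$ are the prizes and the leaves of the free cells.

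Only the coloring remains to be chosen. Call it \emph{balanced} if the color of a uniformly random leaf of the crown is within total variation distance $4^{-k}$ of uniform.

\begin{proposition}\label{prop:ssmc}
If the coloring is balanced and $N\ge D^{20}$, then SSMC succeeds on $T$ with probability $1-O(1/k)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:track}(b) to the first $D_0$ steps, with $F'=T$, $A_j=\{x_j\}$ and $Z_j\le D$. Some walker reaches $x_{D_0}$, except with probability $2D\sqrt{3D/N}=O(1/D)$. All other nodes of that depth are leaves, so at the next stage all walkers are at $x_{D_0+1}$.

No walker dies in the crown, and the walkers reach independent uniformly random leaves of it. At a cost of $2^{-k}$ in probability, we may treat the colors of the first $\min(N,2^k)$ walkers as independent and exactly uniform. A walker in a free cell never dies, so it guarantees success. If $N\ge2^k$, there is such a walker except with probability $(1-k2^{-k})^{2^k}\le e^{-k}$. We may therefore assume $k^{20}\le N\le2^k$.

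Write the tags as $\lceil4^ku_i\rceil$, with the $u_i$ independent and uniform on $(0,1)$. Let $u<u'$ be the two smallest of the $u_i$. The ratio $u/u'$ is uniform on $(0,1)$, so the conditions
\begin{equation}\label{eq:order}
1/k\le Nu\le k,\qquad u'\ge4^{1/k}u
\end{equation}
fail with probability at most $1/k+e^{-k}+2/k$. Suppose that they hold and that no walker has a free color. The smallest tag $z$ then exceeds $k2^k$, so
\[
4^ku\le z\le4^ku+1\le2^{1/k}4^ku.
\]
Every other walker has a tag of at least $2^{1/k}z$, and hence a strictly larger rank. Call the walker with tag $z$ the \emph{leader}.

We claim that after $i$ digits the leader has not died, and all walkers are in cells whose ranks agree with the leader's in the first $i$ digits. Suppose this holds for $i-1$. If the leader's next digit is $1$, then by minimality this digit is $1$ in every occupied cell, and no walker dies in the next $10k$ stages. If it is $0$, then the leader does not die, and by Lemma~\ref{lem:takeover} the cells with digit $1$ are emptied, except with probability $N^2(4/5)^{10k}\le2^{-k}$. So with probability at least $1-R2^{-k}$, all walkers arrive at roots of vaults in the leader's cell.

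These vaults are copies of the same $F(G(z),s)$. The rules of Algorithm~\ref{alg:ssmc} depend only on numbers of children, so after identifying the copies we have a run of SSMC on one vault. By \eqref{eq:order} we have $1/k\le Nz/4^k\le2k$. It follows that $k^6\le N/G(z)\le4k^8$ and $G(z)\ge N/(4k^8)\ge Q$. Lemma~\ref{lem:vault} completes the proof.
\end{proof}

The comb defeats GWW for the same reason as in \cite[Theorem 6]{JL17}.

\begin{proposition}\label{prop:gww}
For every coloring, GWW with $N$ walkers succeeds on $T$ with probability at most $N2^{-D/2}$.
\end{proposition}

\begin{proof}
There are no leaves of depth less than $D_0$, so each walker reaches $x_{D_0}$ with probability $2^{-D_0}$. If none does, all walkers are at leaves and the algorithm stops.
\end{proof}

\section{Speedups over annealing}\label{sec:lower}

Throughout this section we set
\[
\tau=m=2^{\lfloor k/500\rfloor}.
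\]
A schedule with smaller duration or fewer internal states can be padded with zeros, so it is enough to consider these values. Until the last subsection we fix one such schedule, quantum or classical.

Each row and column of $K(t)$ has at most four nonzero blocks, so $\norm{K(t)}\le4$. For a node $v$, let $U_v(t,t')$ be the propagator from time $t'$ to time $t\ge t'$ of the principal submatrix of $K$ on the subtree rooted at $v$. This submatrix is anti-Hermitian or a substochastic generator, so $\norm{U_v(t,t')}\le1$. Let $\iota_v$ be the map that places a vector of $\mathbb C^m$ at the node $v$. If a solution $\psi$ vanishes on the subtree of $v$ at time $t_0$, then by Duhamel's formula its restriction to that subtree at time $t$ is
\begin{equation}\label{eq:port}
\int_{t_0}^tU_v(t,t')\,\iota_v\,K_{vv^-}(t')\,\psi(t';v^-)\,dt'.
\end{equation}

A \emph{bush} is the subtree of $T$ rooted at a node $v$ that lies $8k$ levels into the crown. There are $M=2^{8k}$ bushes, each containing $2^{k/4}$ cells. For large $k$, a ball of radius $r$ that is centered in a bush and leaves it lies inside the crown. So $U_v$ depends only on the colors in the bush. For a bush $B$ with root $v$, define its \emph{leak} and its \emph{response} by
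\[
\lambda(B)=\sup_{0\le t\le\tau}\norm{\Pi\,U_v(\tau,t)\,\iota_v},\qquad g_B(t,t')=\text{the $(v,v)$ block of }U_v(t,t').
\]
We compare the responses of two bushes by
\[
\rho(B,B')=\frac1{\tau^2}\int_0^\tau\!\!\int_0^t\norm{g_B(t,t')-g_{B'}(t,t')}^2\,dt'\,dt.
\]
Note that $\lambda\le1$ and $\rho\le2$. A \emph{random bush} is one whose colors are independent and uniform.

\subsection{One walker cannot use the key}

By \eqref{eq:port}, the key can affect the lock only through the value of the state at the root of the vault. We bound the effect of all possible values at once, by a hybrid argument in the style of \cite{BBBV97,FG98}.

\begin{lemma}\label{lem:leak}
A random bush satisfies $\E\lambda(B)\le9\tau^32^{-k/4}$.
\end{lemma}

\begin{proof}
Consider a cell of color $(z,s)$ that is not free. Fix $z$, and let $y$ be the root of one of the locks in this cell. Write $K^s$ for the submatrix of $K$ on this lock. Let $K^\circ$ be the corresponding submatrix for the tree in which the prizes of this cell are deleted, extended by zero to the prizes, and let $U^\circ$ be its propagator. The first $k$ levels of each key are determined by $z$, and $r<k$. So, apart from the extension by zero, $K^\circ$ does not depend on $s$.

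Let $P_s$ project onto the tails labeled $s$. Adding the prizes changes types only within distance $r$ of them. Hence $K^s-K^\circ$ has norm at most $8$, and its nonzero rows and columns belong to these tails and their prizes. Since $U^\circ(t',t)\iota_y$ vanishes on the prizes, Duhamel's formula gives
\[
\norm{\Pi\,U_y(\tau,t)\iota_y}\le8\int_t^\tau\norm{P_sU^\circ(t',t)\iota_y}\,dt'.
\]
The $2^k$ projections $P_s$ have disjoint supports. For each standard basis vector $e_a$ of $\mathbb C^m$ we therefore have $\sum_s\norm{P_sU^\circ(t',t)\iota_ye_a}^p\le1$, and so
\[
\E_s\norm{P_sU^\circ(t',t)\iota_y}\le\sum_{a=1}^m\E_s\norm{P_sU^\circ(t',t)\iota_ye_a}\le m2^{-k/p}\le m2^{-k/2}.
\]
It follows that the quantity $\kappa=\int_0^\tau\norm{\Pi\,U_y(\tau,t)\iota_y}\,dt$ satisfies $\E_s\kappa\le8m\tau^22^{-k/2}$.

Now start a unit vector at the root $v$ of the bush at any time, and evolve it by $U_v$. Formula \eqref{eq:port} applies to each lock. The locks in one cell have the same propagator and distinct parents, and the state has norm at most $1$ on the set of these parents. By Minkowski's inequality, the final state has norm at most $\kappa$ on the set of all prizes of that cell.

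For a free cell we use the trivial bound $1$, and a cell is free with probability $k2^{-k}$. Summing over the cells of the bush gives
\[
\E\lambda(B)\le2^{k/4}\big(k2^{-k}+8m\tau^22^{-k/2}\big)\le9\tau^32^{-k/4}.\qedhere
\]
\end{proof}

Thus a given schedule can open only a small fraction of the locks. It remains to show that it cannot steer toward that fraction.

\subsection{Random bushes look alike}

For $f:\{0,1\}^n\to\mathbb R$, let $\Inf_i(f)=\E(f(x)-f(x^i))^2$, where $x$ is uniform and $x^i$ is $x$ with bit $i$ flipped. The following was conjectured by Aaronson and Ambainis \cite{AA14}. See \cite{BDST26} for an exposition of the proof with weaker exponents.

\begin{theorem}[{Turturean \cite[Corollary 1.2]{Tur26}}]\label{thm:AA}
If $f:\{0,1\}^n\to[0,1]$ is a polynomial of degree at most $\Delta$, where $\Delta\ge1$, then $\max_i\Inf_i(f)\ge(\Var f/\Delta)^7$.
\end{theorem}

\begin{lemma}\label{lem:alike}
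Two independent random bushes satisfy $\E\rho(B,B')=O(\tau^82^{-k/28})$.
\end{lemma}

\begin{proof}
Embed all bushes in one complete binary tree, using a fixed embedding for the cell of each color, and put zero blocks at absent nodes. Each block of $K(t)$ is determined by the colors of $O(1)$ cells. Its entries are therefore polynomials of degree $O(k)$ in the bits that encode the colors.

Fix $t'\le t$ and expand $g_B(t,t')$ in its Dyson series. The term of order $j$ has entries of degree $O(jk)$ and norm at most $(4\tau)^j/j!$. This is at most $2^{-j}$ for $j\ge22\tau$. So truncating after order $22\tau+k$ causes an error of at most $2^{-k}$, and leaves polynomials of degree $O(k(\tau+k))$. For large $k$ this degree is at most $\Delta=\tau^2$.

Let $a$ be the real or imaginary part of an entry of the truncated series, and put $f=(2+a)/4$, which takes values in $[0,1]$. The Fourier expansion of $f$ gives
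\[
\sum_i\Inf_i(f)\le4\Delta\Var f\le\Delta.
\]
The $(v,v)$ block of each Dyson term depends only on the isomorphism class of the bush. Thus $f$ is unchanged when the colors are permuted by an automorphism of the first $k/4$ levels of the bush. These automorphisms act transitively on the $2^{k/4}$ cells, so every variable has $\Inf_i(f)\le\Delta2^{-k/4}$. Theorem~\ref{thm:AA} now yields
\[
\Var f\le\Delta\big(\Delta2^{-k/4}\big)^{1/7}\le\tau^42^{-k/28}.
\]
Including the truncation error, every entry of $g_B(t,t')-g_{B'}(t,t')$ has mean square modulus $O(\tau^42^{-k/28})$. The norm of a matrix is at most the sum of the moduli of its entries. Hence
\[
\E\norm{g_B(t,t')-g_{B'}(t,t')}^2=O(m^4\tau^42^{-k/28}),
\]
and integrating over $t$ and $t'$ proves the lemma.
\end{proof}

If most bushes have nearly the same response, the state is spread nearly evenly among them. The next lemma makes this precise for an arbitrary coloring.

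\begin{lemma}\label{lem:compare}
Let $B_1,\dots,B_M$ be the bushes of $T$, and let $B_0$ be a bush with any coloring. For every normalized initial state at the root of $T$,
\[
\norm{\Pi\psi(\tau)}\le10\tau^2\bigg(\frac1M\sum_{i=1}^M\big(\rho(B_i,B_0)+\lambda(B_i)\big)\bigg)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $v_i$ be the root of $B_i$. Let $\varphi$ be the solution, with the same initial state, on the tree in which every bush is replaced by $B_0$. Blocks of $K$ with an index outside the bushes are the same for both trees. By symmetry, $\varphi(t)$ takes the same value at all $M/2$ parents of the $v_i$. So the vector $h(t)=K_{v_iv_i^-}(t)\varphi(t;v_i^-)$ does not depend on $i$, and $\norm{h(t)}\le2M^{-1/p}$.

Define a trial state $\chi(t)$ on $T$. It equals $\varphi(t)$ outside the bushes, and on $B_i$ it equals
\[
\int_0^tU_{v_i}(t,t')\,\iota_{v_i}h(t')\,dt'.
\]
Since $p\le2$ and $\lambda\le1$,
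\begin{equation}\label{eq:trial}
\norm{\Pi\chi(\tau)}\le2\tau\Big(\frac1M\sum_i\lambda(B_i)^p\Big)^{1/p}\le2\tau\Big(\frac1M\sum_i\lambda(B_i)\Big)^{1/2}.
\end{equation}

Inside the bushes, $\chi$ satisfies the equation $\dot\chi=K\chi$ of the tree $T$ exactly. Outside them, the only error comes from replacing $\varphi(t;v_i)$ by $\chi(t;v_i)$. By \eqref{eq:port},
\[
\norm{\varphi(t;v_i)-\chi(t;v_i)}\le2M^{-1/p}\delta_i(t),\qquad\text{where}\quad\delta_i(t)=\int_0^t\norm{g_{B_0}(t,t')-g_{B_i}(t,t')}\,dt'.
\]
Using $\norm K\le4$ and $p\le2$, we obtain $\norm{\dot\chi-K\chi}\le8\big(\frac1M\sum_i\delta_i(t)^2\big)^{1/2}$. We have $\chi(0)=\psi(0)$, and the propagator on $T$ is a contraction. Two applications of Cauchy--Schwarz therefore give
\[
\norm{\psi(\tau)-\chi(\tau)}\le\int_0^\tau\norm{\dot\chi-K\chi}\,dt\le8\tau^2\Big(\frac1M\sum_i\rho(B_i,B_0)\Big)^{1/2}.
\]
Adding \eqref{eq:trial} completes the proof.
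\end{proof}

\subsection{All schedules at once}

For a random coloring, the bound in Lemma~\ref{lem:compare} involves an average of $M$ independent bounded terms. Its deviations are so unlikely that we can take a union bound over schedules.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first reduce to finitely many schedules. Put $\epsilon=2^{-k}$, divide $[0,\tau]$ into intervals of length $\epsilon$, and divide $\mathbb C$ into squares of side $\epsilon/m$. Call two schedules of the same kind \emph{equivalent} if, for every interval, pair of types and matrix entry, their time averages over that interval lie in the same square.

Over one interval the propagator is $I+\int K\,dt+O(\epsilon^2)$. For equivalent schedules the integrals differ by at most $8\epsilon^2$ in norm. Since propagators are contractions, the two propagators over $[0,\tau]$ differ by $O(\tau\epsilon)$, on every tree. There are $\tau2^k$ intervals, $O(D^2)$ pairs of types and $m^2$ entries, and each average lies in one of $2^{O(k)}$ squares. So for large $k$ the number of equivalence classes is at most
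\[
\exp\big(O(kD^2\tau^32^k)\big)\le\exp(4^k).
\]
Choose one representative from each class.

For each representative, Lemmas~\ref{lem:leak} and~\ref{lem:alike} let us fix a bush $B_0$ such that a random bush $B$ satisfies
\[
\E\big[\rho(B,B_0)+\lambda(B)\big]=O(\tau^82^{-k/28}).
\]
Now color the leaves of the crown independently and uniformly. The $M=2^{8k}$ variables $\rho(B_i,B_0)+\lambda(B_i)$ are independent and lie in $[0,3]$. By Hoeffding's inequality, their average exceeds its mean by more than $2^{-k}$ with probability at most $\exp(-\frac29\,2^{6k})$. With probability $1-o(1)$, this happens for no representative. In that case Lemma~\ref{lem:compare} shows that every schedule satisfies
\[
\norm{\Pi\psi(\tau)}=O(\tau^62^{-k/56})+O(\tau2^{-k})=O(\tau^{-2}),
\]
where we used $\tau^8\le2^{k/56}$. For large $k$, every schedule then has success probability at most $1/\tau$.

There are $2^{3k}$ colors and at least $2^{8k}$ colored leaves. By Cauchy--Schwarz, the expected total variation distance between the empirical distribution of colors and the uniform one is at most $\sqrt{2^{3k}/2^{8k}}=2^{-5k/2}$. So the coloring is balanced with probability at least $1-2^{-k/2}$.

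Fix a coloring with both properties. Parts 1 and 2 of the theorem are Propositions~\ref{prop:ssmc} and~\ref{prop:gww}. Part 3 follows because $\log_2\tau=\Theta(D/\log D)$.
\end{proof}

\section{Beyond a single annealing run}\label{sec:beyond}

Theorem~\ref{thm:main} holds for all schedules on one tree, so it also covers an outer loop that tunes the schedule. Suppose that $n$ runs are made from the root, each within the bounds of the theorem, and that each schedule is chosen using the outcomes of the earlier runs. The probability that any run succeeds is still at most $n2^{-cD/\log D}$.

The theorem does not bound general quantum algorithms, which can simply run SSMC. Nor does it cover hybrid methods that store a population and restart an annealer from measured nodes; as noted in \cite{JL17}, these can simulate SSMC. It shows that some such addition is necessary, since no schedule for a single walker with a small internal register can replace the interaction between walkers.

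We have not tried to optimize the population $D^{20}$, and the coloring of our tree is not explicit. The factor $\log D$ arises because the lock needs $\Theta(\log D)$ levels to extinguish a wrong branch and so read one bit of the password. We do not know whether a separation of $2^{\Omega(D)}$ from every schedule is possible on binary trees.

\end{document}
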